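# The Price of Changing Stragglers in Asynchronous Distributed Optimization with Redundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies distributed gradient descent in which a server waits for only $n-r$ of $n$ agents in each iteration. Under the $(r,\epsilon)$-redundancy of Liu, Gupta and Vaidya, losing a *fixed* set of $r$ agents moves the solution by at most $\epsilon$. We ask how much more is lost when the set of stragglers *changes*, and determine the worst-case error up to absolute constants for all $n$, $r$ and condition numbers $\kappa$.

For convex quadratic costs, random stragglers with any fixed distribution cause error at most $\epsilon\sqrt{1+\kappa/(n-r)}$, which depends only on how many agents respond. For arbitrary stragglers, the worst-case time-averaged error is $\Theta(\epsilon\sqrt{1+r\kappa/n})$, and the worst-case peak error is $\Theta(\epsilon\sqrt{1+r\kappa/n+\ln\kappa})$. For non-quadratic costs, each formula gains one term of order $\epsilon^2$ and saturates at $\Theta(\epsilon\sqrt\kappa)$. The earlier bounds were $O(\epsilon\sqrt\kappa)$ and, when $r\kappa<n$, $2r\kappa\epsilon/(1-r\kappa/n)$.

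## 1 Introduction

In multi-agent optimization, each of $n$ agents holds a cost $Q_i:\mathbb R^d\to\mathbb R$, and a server seeks
$$x^*\in\arg\min_x\sum_{i=1}^nQ_i(x).$$
If the server collects every gradient in every iteration, it runs at the speed of the slowest agent. A common remedy is to ignore the $r$ slowest agents, called *stragglers*. Throughout, $1\le r<n$ and $m=n-r$. For $S\subseteq[n]$, we write $F_S=\sum_{i\in S}Q_i$, and $x_S$ denotes its minimizer.

**Redundancy in cost functions:** Liu, Gupta and Vaidya [1] justify this remedy through the following property, stated here for unique minimizers.

**Definition 1** ($(r,\epsilon)$-redundancy). The costs are $(r,\epsilon)$-redundant if $\|x_S-x^*\|\le\epsilon$ whenever $|S|\ge n-r$.

They analyze the following algorithm, where $[\cdot]_{\mathcal W}$ is the projection onto a compact convex set $\mathcal W$.

> **Algorithm 1** [1]. Start at $x^0\in\mathcal W$. In iteration $t$:
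>
> **Step 1:** The server broadcasts $x^t$ and receives gradients from a set $S^t$ of $n-r$ agents.
>
> **Step 2:** The server sets $x^{t+1}=\left[x^t-\eta_t\nabla F_{S^t}(x^t)\right]_{\mathcal W}$.

Their asymptotic error bound is $2r\kappa\epsilon/\alpha$, provided that $\alpha=1-r\kappa/n>0$. However, $\epsilon$ already accounts for the loss of $r$ agents: if $S^t$ is constant, the error is at most $\epsilon$. Any further factor must come from changes in $S^t$. *How large is that factor, and must it grow with $r$?*

**Our contributions:** For convex quadratic costs, we obtain the last three rows of the following table.

| Stragglers | Error measure | Worst-case error divided by $\epsilon$ |
|---|---|---|
| fixed | limit | $1$ |
| i.i.d. across iterations | limit | $\Theta\big(\sqrt{1+\kappa/(n-r)}\big)$ |
| arbitrary | time average | $\Theta\big(\sqrt{1+r\kappa/n}\big)$ |
| arbitrary | limit superior | $\Theta\big(\sqrt{1+r\kappa/n+\ln\kappa}\big)$ |

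Thus, for $r\le n/2$, random stragglers cause no factor that grows with $r$, even if agents straggle in correlated groups. Stragglers that alternate over longer periods can cause a factor $\sqrt r$.

We also settle the non-quadratic case. If the Hessians are $M$-Lipschitz and $\gamma$ is the strong convexity parameter, one adds $M\epsilon/\gamma$ to each of the three entries and takes the minimum with $\sqrt\kappa$. Section 3 states the upper bounds and Section 4 the matching lower bounds. The proofs are in the appendices.

### 1.1 Applicability to distributed learning

Least-squares regression has $M=0$, and regularized logistic regression has finite $M$. As an example, take least squares with $n=10{,}000$ and $r=\kappa=1{,}000$. The bound of [1] does not apply, and the bound $\sqrt\kappa\,\epsilon$ is about $32\epsilon$. Theorem 1 gives $1.06\epsilon$ for i.i.d. stragglers with any distribution.

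## 2 Related work

*Redundancy* of this kind originates in Byzantine fault-tolerant optimization [3]. The later paper [2] retains the bound $2r\kappa\epsilon/\alpha$ for Algorithm 1. Su et al. [5] obtain minimax rates under adversarial unavailability, assuming bounded gradient dissimilarity instead of closeness of minimizers.

The strongest earlier bound that we know for our problem comes from *open multi-agent systems*. Hendrickx and Rabbat [4] study gradient descent that switches among functions whose minimizers lie in a ball of radius $\epsilon$. They show that it is confined to radius $O(\sqrt\kappa\,\epsilon)$, and two quadratics already attain this order. Our improvements use the fact that *all* subset sums of at least $n-r$ costs have nearby minimizers.

Random stragglers lead to *reweighted* costs. A weighted least-squares solution lies in the convex hull of the solutions of the nonsingular square subsystems [6], but redundancy does not control such small subsystems. Moitra and Rohatgi [7] use fractional weights as a relaxation of data deletion. Theorem 1 bounds how much farther this relaxation can move the minimizer. Its proof follows the idea of Hartley and Ross [8] of expressing a bias as a covariance, and uses a variance bound for determinantal sampling found in Loonis and Mary [9].

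Gupta, Balakrishnan and Ramdas [10] show that gradient flow on one quadratic has worst-case *path length* $\Theta(\sqrt{\log\kappa})$. Our logarithmic term is the dual form of that phenomenon. To handle changing Hessians, we prove a *maximal regularity* estimate (Lemma 3). Such estimates usually require regularity in time [11]. We instead use a trimmed energy, resembling the least trimmed squares objective [15], followed by a standard duality argument from control theory.

## 3 Error of Asynchronous Gradient Descent with Changing Stragglers

We make the following assumptions.

**Assumption 1.** Each $Q_i$ is convex and has a $\mu$-Lipschitz gradient.

**Assumption 2.** $F_S/|S|$ is $\gamma$-strongly convex whenever $|S|\ge m$.

**Assumption 3.** Each $Q_i$ has a Hessian that is $M$-Lipschitz in operator norm. The value $M=\infty$ means that this assumption is dropped.

Apart from convexity of the individual costs, Assumptions 1 and 2 are those of [1]. We fix positive step-sizes with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. We take $\epsilon>0$ and define
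$$\kappa=\frac\mu\gamma,\qquad k=\min\{r,m\},\qquad \theta=\frac{k\kappa}{m},\qquad \nu=\frac{M\epsilon}{\gamma}.$$
Note that $r\kappa/n\le\theta\le2r\kappa/n$. We assume that $\mathcal W$ contains the ball of radius $2\sqrt\kappa\,\epsilon$ around $x^*$.

A *schedule* is a sequence $(S^t)$ of sets of size $m$. We measure its error by
$$\mathsf E_{\rm peak}=\limsup_{t\to\infty}\|x^t-x^*\|,\qquad 
\mathsf E_{\rm mean}=\limsup_{T\to\infty}\frac{\sum_{t<T}\eta_t\|x^t-x^*\|}{\sum_{t<T}\eta_t}.$$
The second quantity also bounds the asymptotic error of the step-size-weighted average of the iterates.

All statements in this section assume Assumptions 1–3 and $(r,\epsilon)$-redundancy. We begin with the known baseline, essentially due to [4].

**Lemma 1.** For every schedule, $\mathsf E_{\rm peak}\le\sqrt\kappa\,\epsilon$.

### 3.1 Random stragglers

For $w\in[0,1]^n$, let $F_w=\sum_iw_iQ_i$, with minimizer $x_w$.

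**Theorem 1.** For every $w\in[0,1]^n$ with $\sum_iw_i\ge n-r$,
$$\|x_w-x^*\|\le\left(\sqrt{1+\frac{\kappa}{n-r}}+\nu\right)\epsilon .$$
If the sets $S^t$ are i.i.d. and $w_i=\Pr(i\in S^t)$, then $x^t\to x_w$ almost surely.

Intuitively, $x_w$ depends only on the marginals $w_i$. We may therefore analyze another distribution with the same marginals, under which the agents are negatively correlated. The agents' squared influences on $x_S$ then sum to at most $\epsilon^2$, however many agents straggle. The coefficient $1$ of $\kappa/(n-r)$ cannot be reduced (Appendix D.6).

### 3.2 Arbitrary stragglers

**Theorem 2.** There is an absolute constant $C$ such that, for every schedule,
$$\mathsf E_{\rm mean}\le\big(1+8\sqrt\theta+70\nu\big)\epsilon,\qquad
\mathsf E_{\rm peak}\le\Big(\tfrac12\sqrt{\ln\kappa}+C\big(1+\sqrt\theta+\nu\big)\Big)\epsilon .$$

The theorem covers schedules chosen by an adversary who observes the iterates. The term $\sqrt\theta$ comes from changes in the Hessian that are timed to the motion of the iterate. The term $\nu$ comes from the variation of the Hessians in space. The term $\sqrt{\ln\kappa}$ comes from transients at many time scales that peak together.

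## 4 Tightness of the bounds

Fix $n,r,\mu,\gamma,M,\epsilon$ and the step-sizes. Let $\mathsf D_{\rm mean}$ and $\mathsf D_{\rm peak}$ be the suprema of the two errors over all dimensions, all instances satisfying the conditions of Section 3, and all schedules. Let $\mathsf D_{\rm iid}$ be the corresponding supremum of the almost sure limiting error over i.i.d. schedules.

**Theorem 3.** For all $1\le r<n$, $\kappa\ge1$ and $\nu\in[0,\infty]$, with absolute implied constants,
$$\begin{aligned}
\mathsf D_{\rm iid}&=\Theta\Big(\epsilon\min\Big\{\sqrt\kappa,\ \sqrt{1+\kappa/(n-r)}+\nu\Big\}\Big),\\
\mathsf D_{\rm mean}&=\Theta\Big(\epsilon\min\Big\{\sqrt\kappa,\ \sqrt{1+r\kappa/n}+\nu\Big\}\Big),\\
\mathsf D_{\rm peak}&=\Theta\Big(\epsilon\min\Big\{\sqrt\kappa,\ \sqrt{1+r\kappa/n+\ln\kappa}+\nu\Big\}\Big).
\end{aligned}$$
Moreover, if $M=0$ and $r\kappa<n$, then $\mathsf D_{\rm peak}=\big(\tfrac12\sqrt{\ln\kappa}+O(1)\big)\epsilon$.

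The condition $r\kappa<n$ is exactly the condition $\alpha>0$ of [1]. In that regime, for convex quadratic costs, the factor $2r\kappa/\alpha$ can be replaced by $\frac12\sqrt{\ln\kappa}+O(1)$, and this is optimal. Without Assumption 3, all three errors are $\Theta(\sqrt\kappa\,\epsilon)$, even with one straggler among arbitrarily many agents.

None of the lower-bound schedules observes the iterates. Except for the logarithmic term, dimension three suffices.

## 5 Summary

We have determined, up to absolute constants, the worst-case error of Algorithm 1 under $(r,\epsilon)$-redundancy. When $\nu=O(1)$, the worst-case error under i.i.d. stragglers is $O(\epsilon)$ exactly when $\kappa=O(n-r)$. Under arbitrary stragglers, the corresponding condition for the time-averaged error is $\kappa=O(n/r)$.

**Discussion on limitations:** The results are asymptotic. They assume exact gradients, diminishing step-sizes, convex local costs and a sufficiently large set $\mathcal W$. The lower bounds concern Algorithm 1, and a server that reweights or stores gradients may do better. We have not optimized the constants $8$ and $70$.

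## A Appendix: Proof of Lemma 1 and passage to continuous time

In Appendices A–C, we translate so that $x^*=0$. We write $\lambda=m\gamma$ and $a=k\mu=\theta\lambda$.

**Proof of Lemma 1.** Let $|S|=m$. Smoothness and redundancy give $F_S(0)-F_S(x_S)\le m\mu\epsilon^2/2$. Hence, by strong convexity,
$$\langle\nabla F_S(x),x\rangle\ge F_S(x)-F_S(0)+\tfrac\lambda2\|x\|^2\ge\tfrac\lambda2\big(\|x\|^2-\kappa\epsilon^2\big).\tag{1}$$
The gradients are bounded on $\mathcal W$, and the projection is non-expansive. Therefore
$$\|x^{t+1}\|^2\le(1-\lambda\eta_t)\|x^t\|^2+\lambda\eta_t\big(\kappa\epsilon^2+O(\eta_t)\big).$$
The claim follows from $\eta_t\to0$ and $\sum\eta_t=\infty$. ∎

In particular, the projection is inactive for all large $t$.

**Lemma 2.** Let $s_t=\sum_{j<t}\eta_j$, and let $\sigma(s)$ be a set of size $m$ for each $s\ge0$, with $\sigma(s_t)=S^t$. Suppose that $\sigma$ is either constant on each $[s_t,s_{t+1})$, or periodic with finitely many changes per period. Then every solution of
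$$\dot X=-\nabla F_{\sigma(s)}(X)\tag{2}$$
satisfies $\mathsf E_{\rm peak}=\limsup_s\|X(s)\|$ and $\mathsf E_{\rm mean}=\limsup_\ell\frac1\ell\int_0^\ell\|X\|$.

**Proof.** By (1), $X$ is bounded, and hence Lipschitz. Let $d_t=\|x^t-X(s_t)\|$. For $\eta\le1/(m\mu)$, the map $x\mapsto x-\eta\nabla F_S(x)$ is $(1-\lambda\eta)$-Lipschitz. So for large $t$,
$$d_{t+1}\le(1-\lambda\eta_t)d_t+\rho_t,$$
where $\rho_t$ is the error of one Euler step from $X(s_t)$. We have $\rho_t=O(\eta_t^2)$ if $\sigma$ is constant during the step, and $\rho_t=O(\eta_t)$ otherwise.

Group the iterations into blocks $j\le s_t<j+1$. Each block has a bounded number of steps of the second kind, so the sum of $\rho_t$ over a block tends to zero. The product of the contraction factors over a late block is at most $e^{-\lambda/2}$. Thus $d_t\to0$. Both claims follow, since $X$ is Lipschitz and $\eta_t\to0$. ∎

## B Appendix: Proof of Theorem 1

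Scaling $w$ does not change $x_w$, so assume $\sum_iw_i=m$. For the error bound, we may assume $M<\infty$.

**First**, we choose a distribution with marginals $w$. By the Schur–Horn theorem [12], there is a real orthogonal projection $P$ of rank $m$ with diagonal $w$. Such a projection defines a random set $S$ of size $m$ with $\Pr(B\subseteq S)=\det P_{BB}$ for all $B\subseteq[n]$ [13].

The indicators $\xi_i$ of $i\in S$ have means $w_i$ and covariances $w_i\delta_{ij}-P_{ij}^2$. The matrix $(P_{ij}^2)$ is positive semidefinite by the Schur product theorem. Hence, for all vectors $c_i$,
$$\mathbb E\Big\|\sum_i(\xi_i-w_i)c_i\Big\|^2\le\sum_iw_i\|c_i\|^2.\tag{3}$$
Also, $F_w=\mathbb EF_S$ is $\lambda$-strongly convex.

**Second**, we bound the agents' influences. Omit the agents with $w_i=0$, and define
$$\bar x=\mathbb Ex_S,\qquad V=\mathbb E\|x_S-\bar x\|^2,\qquad z_i=\mathbb E[x_S\mid i\in S],\qquad c_i=z_i-\bar x.$$
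Redundancy gives $\|\bar x\|^2+V\le\epsilon^2$. Since $w_ic_i=\mathbb E[(\xi_i-w_i)(x_S-\bar x)]$, Cauchy–Schwarz and (3) give
$$\sum_iw_i\|c_i\|^2=\mathbb E\Big\langle\sum_i(\xi_i-w_i)c_i,\;x_S-\bar x\Big\rangle\le\Big(V\sum_iw_i\|c_i\|^2\Big)^{1/2}.$$
Thus $\sum_iw_i\|c_i\|^2\le V$.

**Third**, we compare $x_w$ with $\bar x$. Optimality of each $x_S$ gives
$$0=\mathbb E\nabla F_S(x_S)=\sum_iw_i\,\mathbb E[\nabla Q_i(x_S)\mid i\in S].$$
Expand $\nabla Q_i$ around $z_i$. The linear term has conditional mean zero, and the conditional variance of $x_S$ is at most $\epsilon^2$. So $g=\sum_iw_i\nabla Q_i(z_i)$ satisfies $\|g\|\le mM\epsilon^2/2$.

Smoothness and convexity of $Q_i$, both applied at $z_i$, give
$$Q_i(\bar x)-Q_i(x_w)\le\langle\nabla Q_i(z_i),\bar x-x_w\rangle+\tfrac\mu2\|c_i\|^2.$$
Sum with weights $w_i$, and put $\rho=\|x_w-\bar x\|$. We obtain
$$\tfrac\lambda2\rho^2\le F_w(\bar x)-F_w(x_w)\le\|g\|\rho+\tfrac\mu2V.$$
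Hence $\rho^2\le\nu\epsilon\rho+\kappa V/m$, and so $\rho\le\nu\epsilon+\sqrt{\kappa V/m}$. By Cauchy–Schwarz,
$$\|x_w\|\le\|\bar x\|+\sqrt{\kappa/m}\,\sqrt V+\nu\epsilon\le\big(\sqrt{1+\kappa/m}+\nu\big)\epsilon.$$

**Finally**, suppose the $S^t$ are i.i.d. with marginals $w$. Averaging (1) at $x_w$ gives $\|x_w\|\le\sqrt\kappa\,\epsilon$, so $x_w\in\mathcal W$. Therefore $V_t=\|x^t-x_w\|^2$ satisfies
$$\mathbb E[V_{t+1}\mid S^0,\dots,S^{t-1}]\le V_t-2\lambda\eta_tV_t+O(\eta_t^2).$$
The last terms are summable. By the Robbins–Siegmund theorem [14], almost surely $V_t$ converges and $\sum\eta_tV_t<\infty$. Its limit is therefore zero. ∎

## C Appendix: Proof of Theorem 2

We construct a reference trajectory whose mean square norm is at most $\epsilon^2$, and show that the flow (2) stays near it. For matrices $G_i$, we write $G_S=\sum_{i\in S}G_i$. Integrals are over $[0,\ell]$ unless indicated otherwise.

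### C.1 Three lemmas

In Lemmas 3 and 4, the $G_i$ are any symmetric matrices with $0\preceq G_i\preceq\mu I$.

**Lemma 3.** If $p$ is absolutely continuous, $\dot p\in L^2$ and $p(0)=0$, then
$$\int\|G_\sigma p\|^2\le\int\|\dot p+G_\sigma p\|^2+4a\int p^\top G_\sigma p.$$

**Proof.** Define the trimmed energy
$$E(s)=\min_{|U|=m}p(s)^\top G_Up(s).$$
It is absolutely continuous. Consider a time at which $p$ and $E$ are differentiable, and let $U$ attain the minimum. The function $p^\top G_Up-E$ is nonnegative and vanishes at this time, so $\dot E=2\langle G_Up,\dot p\rangle$.

Put $h=G_\sigma p$ and $q=p^\top G_\sigma p$. The sets $U\setminus\sigma$ and $\sigma\setminus U$ each have at most $k$ elements, so their matrices have norm at most $a$. Hence
$$\|G_{\sigma\setminus U}\,p\|^2\le aq,\qquad\|G_{U\setminus\sigma}\,p\|^2\le aE\le aq.$$
Thus $\|G_Up-h\|^2\le4aq$, and
$$\dot E\le2\langle h,\dot p\rangle+\|\dot p\|^2+4aq=\|\dot p+h\|^2-\|h\|^2+4aq.$$
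Integrate, using $E(0)=0\le E(\ell)$. ∎

**Lemma 4.** For every $u\in L^2$, there are $\zeta\in L^2$ and an absolutely continuous $z$ with $z(0)=0$ such that
$$\dot z=-G_\sigma(z+\zeta-u),\qquad\int\|z\|^2+\frac1{4a}\int\zeta^\top G_\sigma\zeta\le\int\|u\|^2.\tag{4}$$

**Proof.** For absolutely continuous $p$ with $\dot p\in L^2$ and $p(\ell)=0$, define
$$\mathcal Tp=\big(-\dot p+G_\sigma p,\ 2\sqrt a\,G_\sigma^{1/2}p\big)\in L^2\times L^2.$$
Lemma 3 in reversed time gives $\|G_\sigma p\|_{L^2}\le\|\mathcal Tp\|$. So the linear functional $\mathcal Tp\mapsto\int\langle G_\sigma p,u\rangle$ is well defined and has norm at most $\|u\|_{L^2}$. By the Riesz representation theorem, it is represented by a pair $(z,v)$ with $\int(\|z\|^2+\|v\|^2)\le\int\|u\|^2$.

Set $\zeta=2\sqrt a\,(G_\sigma^{1/2})^+v$, where $+$ denotes the pseudoinverse. Then $G_\sigma\zeta=2\sqrt a\,G_\sigma^{1/2}v$ and $\zeta^\top G_\sigma\zeta\le4a\|v\|^2$. The representation reads
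$$-\int\langle\dot p,z\rangle=\int\langle p,G_\sigma(u-z-\zeta)\rangle.$$
Integrate the right side by parts. Since $\dot p$ ranges over all of $L^2$, we obtain $z(s)=\int_0^sG_\sigma(u-z-\zeta)$ almost everywhere. ∎

**Lemma 5.** Let $Q$ be convex with an $M$-Lipschitz Hessian, and let $H=\nabla^2Q(0)$. Fix $z$, and put $\Psi(y)=Q(z+y)-Q(z)-\langle\nabla Q(z),y\rangle$. Then for all $y$ and $\zeta$,
$$\langle H\zeta,y\rangle\le\Psi(y)+\tfrac12\zeta^\top H\zeta+4M\big(\|z\|^2+\|\zeta\|^2\big)\|y\|.$$

**Proof.** On the ball of radius $\|\zeta\|$, we have $\|\nabla^2\Psi-H\|\le\delta:=M(\|z\|+\|\zeta\|)$. If $\|y\|\le\|\zeta\|$, then
$$\Psi(y)\ge\tfrac12y^\top Hy-\tfrac\delta2\|y\|^2\ge\langle H\zeta,y\rangle-\tfrac12\zeta^\top H\zeta-\tfrac\delta2\|\zeta\|\|y\|.$$
If $\|y\|>\|\zeta\|$, then $\|y-\zeta\|\le2\|y\|$, and convexity gives
$$\Psi(y)\ge\Psi(\zeta)+\langle\nabla\Psi(\zeta),y-\zeta\rangle\ge\langle H\zeta,y\rangle-\tfrac12\zeta^\top H\zeta-\tfrac52\delta\|\zeta\|\|y\|.$$
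Finally, $\frac52\delta\|\zeta\|\le4M(\|z\|^2+\|\zeta\|^2)$. ∎

### C.2 The mean error

We may assume $M<\infty$. Let $X$ solve (2), with $\sigma=S^t$ on $[s_t,s_{t+1})$.

**First**, we construct the reference trajectory. Let $H_i=\nabla^2Q_i(0)$, and let $\Pi_i$ project onto its eigenspaces with eigenvalue at least $a/m$. Apply Lemma 4 with $G_i=H_i\Pi_i$ and $u(s)=x_{\sigma(s)}$. Note that $\|u\|\le\epsilon$. Define
$$\zeta_i=\Pi_i\zeta-(I-\Pi_i)(z-u),\qquad\omega=\tfrac1a\zeta^\top G_\sigma\zeta+3\|z\|^2+3\|u\|^2.$$
Since $H_i(z+\zeta_i-u)=G_i(z+\zeta-u)$, we have
$$\dot z=-H_\sigma(z-u)-\sum_{i\in\sigma}H_i\zeta_i.\tag{5}$$
By the choice of $\Pi_i$, both $\zeta_i^\top H_i\zeta_i$ and $\frac am\|\zeta_i\|^2$ are at most $\zeta^\top G_i\zeta+\frac am\|z-u\|^2$. Together with (4), this gives
$$\sum_{i\in\sigma}\zeta_i^\top H_i\zeta_i\le a\omega,\qquad\sum_{i\in\sigma}\big(\|z\|^2+\|\zeta_i\|^2\big)\le m\omega,\qquad\int\omega\le7\ell\epsilon^2.\tag{6}$$

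**Second**, we bound $y=X-z$. Since $\nabla F_\sigma(u)=0$, Taylor expansion at the origin gives
$$\|\nabla F_\sigma(z)-H_\sigma(z-u)\|\le\tfrac{mM}2\big(\|z\|^2+\|u\|^2\big)\le mM\omega.$$
Let $\Psi_i$ be the function of Lemma 5 for $Q_i$. Strong convexity gives
$$\langle\nabla F_\sigma(X)-\nabla F_\sigma(z),y\rangle\ge\sum_{i\in\sigma}\Psi_i(y)+\tfrac\lambda2\|y\|^2.$$
Subtract (5) from (2) and take the inner product with $y$. Using these two inequalities, Lemma 5 for each $i\in\sigma$, and (6), we obtain
$$\langle y,\dot y\rangle\le-\tfrac\lambda2\|y\|^2+\tfrac a2\omega+5mM\omega\|y\|.$$

Put $Y=(\|y\|^2+\theta\epsilon^2)^{1/2}$. Recall that $a=\theta\lambda$ and $mM=\lambda\nu/\epsilon$. Dividing by $Y\ge\sqrt\theta\,\epsilon$ gives
$$\dot Y\le-\tfrac\lambda2Y+f,\qquad f=\tfrac\lambda2\sqrt\theta\,\epsilon+\tfrac\lambda\epsilon\big(\tfrac12\sqrt\theta+5\nu\big)\omega.\tag{7}$$
By (6), $\int f\le\lambda\ell\epsilon(4\sqrt\theta+35\nu)$.

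**Finally**, integrate (7). Since $\|X\|\le\|z\|+Y$ and $\frac1\ell\int\|z\|\le\epsilon$,
$$\frac1\ell\int\|X\|\le\epsilon+\frac{2Y(0)}{\lambda\ell}+(8\sqrt\theta+70\nu)\epsilon.$$
The value $Y(0)$ does not depend on $\ell$. Let $\ell\to\infty$ and apply Lemma 2. ∎

### C.3 The peak error

Use the same construction with $\ell=3/\lambda$, so that $a\ell=3\theta$.

**First**, we bound $z$ pointwise. Fix any set $U$ of size $m$, and let $G=G_U$ and $A=G+aI$. Then $\|G-G_\sigma\|\le a$ and $G_\sigma\preceq A$. Rewrite (4) as
$$\dot z=-Az+Gu+b-G_\sigma\zeta,\qquad b=az+(G-G_\sigma)(z-u).$$
Here $\|b\|_{L^2}\le3a\sqrt\ell\,\epsilon$. For a unit vector $v$, let $p(\tau)=e^{-\tau A}v$. Then
$$\langle v,z(s)\rangle=\int_0^s\big\langle p(s-\tau),\,(Gu+b-G_\sigma\zeta)(\tau)\big\rangle\,d\tau.$$

We have $\int_0^\infty\|p\|^2\le1/(2a)$ and $\int_0^\infty p^\top Ap=1/2$. By Cauchy–Schwarz and (4), the terms $b$ and $G_\sigma\zeta$ contribute at most
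$$3\sqrt{a\ell/2}\,\epsilon+\sqrt{2a\ell}\,\epsilon\le7\sqrt\theta\,\epsilon.$$

The term $Gu$ contributes at most $\epsilon\int\|Ge^{-\tau G}v\|\,d\tau$. The part of this integral over $[0,1/(m\mu)]$ is at most $1$. Diagonalizing $G$ gives $\int_0^\infty\tau\|Ge^{-\tau G}v\|^2d\tau\le\frac14$. By Cauchy–Schwarz, the remaining part is therefore at most $\frac12\sqrt{\ln(3\kappa)}$. Thus, on $[0,\ell]$,
$$\|z\|\le\Big(1+\tfrac12\sqrt{\ln(3\kappa)}+7\sqrt\theta\Big)\epsilon.\tag{8}$$

**Second**, we restart the construction at suitable times. Let $B=(1+\sqrt\theta+\nu)\epsilon$. By (7), $Y(s)\le e^{-\lambda s/2}\|X(0)\|+O(B)$ on $[0,\ell]$. By (4), some $s'\in[2/\lambda,3/\lambda]$ has $\|z(s')\|\le\sqrt3\,\epsilon$. Using also (8),
$$\|X(s')\|\le e^{-1}\|X(0)\|+O(B),\qquad\max_{[0,s']}\|X\|\le\|X(0)\|+\tfrac12\sqrt{\ln\kappa}\,\epsilon+O(B),$$
with absolute constants.

Repeat the construction from time $s'$, and so on. By the first inequality, the limit superior of $\|X\|$ along the restart times is $O(B)$. The second inequality and Lemma 2 then give the bound on $\mathsf E_{\rm peak}$. ∎

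## D Appendix: Proof of Theorem 3

The upper bounds follow from Lemma 1 and Theorems 1 and 2. Almost every realization of an i.i.d. schedule converges to $x_w$, so $\mathsf D_{\rm iid}\le\mathsf D_{\rm mean}\le\mathsf D_{\rm peak}$.

A sum of boundedly many nonnegative terms is comparable to its largest term. It therefore suffices to give one example for each term. By D.1, we may assume that the term in question exceeds any chosen absolute constant.

Replacing each $Q_i(z)$ by $\gamma h^2Q_i(z/h)$ multiplies distances by $h$, Hessians by $\gamma$, and their Lipschitz constant by $\gamma/h$. So in D.1–D.5 we take $\gamma=1$ and $\mu=\kappa$, and let the redundancy parameter be an absolute constant. Points of $\mathbb R^3$ are written $z=(z_0,z_1,z_2)$.

### D.1 The term $1$

Let $Q_i(x)=\frac12(x-b_i)^2$, with $b_i=n/r$ for $i\le r$ and $b_i=0$ otherwise. Then $x^*=1$, and $0\le x_S\le\min\{n/r,n/m\}\le2$ for $|S|\ge m$. The costs are $(r,1)$-redundant, and always dropping the first $r$ agents gives error $1$.

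### D.2 The term $\sqrt{\kappa/m}$, with i.i.d. stragglers

Assume $\kappa/m\ge24$. Put $A=\kappa/8$, $\beta=\sqrt{m/A}$, $t_1=1+\beta z_0$ and $t_2=1-\beta z_0$. Note that $\beta^2\le1/3$. Every agent has cost $\frac12\|z\|^2$, to which agents 1 and 2 respectively add
$$P_1=\tfrac A2\big[(z_1-t_1)^2+2(z_2-t_2)^2\big],\qquad P_2=\tfrac A2\big[2(z_1+t_1)^2+(z_2+t_2)^2\big].$$
All Hessians lie between $I$ and $(1+4A)I\preceq\kappa I$.

Every $x_S$ has norm at most $\sqrt2$:

- If $S$ contains neither agent 1 nor agent 2, then $x_S=0$.
- If it contains exactly one, the bound holds because that $P_i$ vanishes at a point of norm $\sqrt2$.
- If it contains both, the symmetry $z\mapsto(-z_0,-z_2,-z_1)$ forces $z_0=0$. Then $z_1$ and $z_2$ are weighted averages of $0$, $1$ and $-1$.

Let $S^t$ contain agents $3,\dots,m+1$, together with agent 1 with probability $2/3$ and agent 2 otherwise. Minimizing $2F_w/A$ over $z_1,z_2$ leaves
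$$(\beta z_0)^2+\tfrac43t_1^2+c\,t_2^2,\qquad c=\tfrac53-\big(\tfrac53+\beta^2\big)^{-1}\in\big[\tfrac{16}{15},\tfrac76\big].$$
Its minimizer has $|\beta z_0|=(4/3-c)/(7/3+c)\ge1/21$. The error is thus at least $\frac1{21}\sqrt{\kappa/(8m)}-\sqrt2$.

### D.3 The term $\min\{\nu,\sqrt\kappa\}$, with i.i.d. stragglers

For $m=1$ this follows from D.2, so assume $m\ge2$.

**First**, we construct a common cost. The function
$$\Phi_0(z)=\frac{z_1^2}{2(1+z_0)}+\frac{z_2^2}{2(1-z_0)}$$
is smooth and convex on the open unit ball. Let $\chi$ be a smooth cutoff equal to $1$ for $\|z\|\le1/2$ and to $0$ for $\|z\|\ge3/4$. Let $\psi$ be smooth, zero on $[0,1/4]$ and affine on $[1,\infty)$, with $\psi''>0$ in between.

The function $\psi(\|z\|)$ is convex, and its Hessian is positive definite on $1/2\le\|z\|\le3/4$. So $\Phi=\chi\Phi_0+C_0\psi(\|z\|)$ is convex for a large absolute constant $C_0$. It has bounded second and third derivatives, and it equals $\Phi_0$ for $\|z\|\le1/4$.

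For $L\ge17$, let $R(z)=\frac12\|z\|^2+L^4\Phi(z/L)$. Define
$$Q_1=R-mL^2z_1+\tfrac{mL}2z_0,\qquad Q_2=R-mL^2z_2-\tfrac{mL}2z_0.$$
Let $Q_i=R$ for $3\le i\le m+1$, and $Q_i=R+\frac{L^2}2z_0^2$ for $i>m+1$. These costs are $1$-strongly convex and $O(L^2)$-smooth, with $O(L)$-Lipschitz Hessians.

**Second**, we locate the minimizers. For $w\in[0,1]^n$ with $W=\sum_iw_i\ge m$, put $c_j=mw_j/W$ for $j=1,2$, and $\rho=\sum_{i>m+1}w_i/W$. Define $\hat z$ by
$$\hat z_0=-\frac L2\cdot\frac{c_1(1-c_1)-c_2(1-c_2)}{1+\rho L^2},\qquad\hat z_1=c_1\Big(1+\frac{\hat z_0}L\Big),\qquad\hat z_2=c_2\Big(1-\frac{\hat z_0}L\Big).$$
Then $|\hat z_0|\le L/8$ and $\|(\hat z_1,\hat z_2)\|\le2$, so $\|\hat z\|<L/4$. Direct differentiation gives $\nabla F_w(\hat z)/W=(0,\hat z_1,\hat z_2)$. By strong convexity, $\|x_w-\hat z\|\le2$.

Take $w$ to be the indicator of $S$, with $|S|\ge m$. If $S$ contains both or neither of agents 1 and 2, then $\hat z_0=0$. If it contains exactly one, say $j$, then $\rho\ge1-m/|S|=1-c_j$, and so $|\hat z_0|\le1/(2L)$. In all cases $\|x_S\|\le5$.

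**Finally**, let $S^t$ be $\{1,\dots,m\}$ or $\{2,\dots,m+1\}$ with equal probability. Then $c_1=1/2$, $c_2=1$ and $\rho=0$, so $\hat z_0=-L/8$. The error is at least $L/8-7$. After rescaling, the assumptions hold when $L$ is a small absolute constant times $\min\{\nu,\sqrt\kappa\}$.

### D.4 The term $\sqrt\theta$ in the mean error

Assume $\theta\ge5$. Put $A=\kappa/5\ge1$, $\phi=k/m\le1$, $\beta=\sqrt{5/\theta}\le1$, and $q=z_2-z_1-\beta z_0$. Define
$$Q_i=\begin{cases}\frac12z_0^2+\frac A2(z_1-1/\phi)^2+A(z_2-1/\phi)^2+\frac A2q^2,&i\le k,\\[2pt]
\frac12z_0^2+\frac A2z_1^2+Az_2^2,&i>k.\end{cases}$$
All Hessians lie between $I$ and $5AI=\kappa I$. If $S$ contains $j$ of the first $k$ agents, then $x_S=(0,c,c)$ with $c=j/(\phi|S|)\in[0,1]$. Indeed, this point has $q=0$ and minimizes the other terms. So the costs are $(r,\sqrt2)$-redundant.

Measure time in units of $1/(mA)$. With period $6$, use a set containing all of the first $k$ agents on $[0,3)$, and a set containing none of them on $[3,6)$. Both sets exist because $k=\min\{r,m\}$.

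Write $\xi=\beta z_0$. Since $1/A=\phi\beta^2$, the flow (2) is
$$\begin{array}{llll}
\dot\xi=\phi\beta^2(q-\xi),&\dot z_1=1-z_1+\phi q,&\dot z_2=2(1-z_2)-\phi q&\text{on }[0,3),\\
\dot\xi=-\phi\beta^2\xi,&\dot z_1=-z_1,&\dot z_2=-2z_2&\text{on }[3,6).
\end{array}$$
The period map is a contraction, so there is a periodic solution. For this solution, put $y=(z_1,z_2)$, $\Delta=y(3)-y(0)$ and $N=\int_0^6|\xi|$.

Periodicity of $\xi$ gives $\int_0^3q=\int_0^6\xi\le N$. On $[0,3)$, we have $\dot z_1-\frac12\dot z_2=\xi+(1+\frac32\phi)q$. Hence
$$\Delta_1-\tfrac12\Delta_2\le\tfrac72N.\tag{9}$$

On $[0,3)$, the vector $v=y-(1,1)$ satisfies $\dot v=-Bv+\phi\xi\,(-1,1)$ for a symmetric matrix $B\succeq I$. Since $e^{-3}<1/20$,
$$\|v(3)\|\le\tfrac1{20}\|v(0)\|+\sqrt2N,\qquad\|y(0)\|=\|y(6)\|\le\tfrac1{20}\|y(3)\|.$$
Thus $\delta=\|v(3)\|+\|y(0)\|$ satisfies $\delta\le(2\sqrt2+\delta)/20+\sqrt2N$, which gives $\delta\le0.15+1.5N$.

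Since $\|\Delta-(1,1)\|\le\delta$, the left side of (9) is at least $\frac12-\frac32\delta$. Hence $0.275\le5.75N$, and $N\ge1/25$. The $z_0$-coordinate of $x^*$ is zero, so Lemma 2 gives
$$\mathsf E_{\rm mean}\ge\frac N{6\beta}\ge\frac1{150}\sqrt{\theta/5}.$$

### D.5 The term $\frac12\sqrt{\ln\kappa}$ in the peak error

Put $\Lambda=\ln\kappa$, and assume that $\kappa$ is large and $\theta\le\Lambda$. If $\theta>\Lambda$, then D.4 already gives the required order. The case $r\kappa<n$ is included here, because then $\theta\le2$. Note that $n/r\ge\kappa/\Lambda$.

Let
$$H=\mathrm{diag}(\kappa^{1/d},\kappa^{2/d},\dots,\kappa),\qquad v=d^{-1/2}(1,\dots,1),\qquad p(\tau)=e^{-\tau H}v.$$
Put $\tau_0=0$ and $\tau_j=(1+1/\Lambda)^j/\kappa$ for $j\ge1$. Let $J=O(\Lambda^2)$ be the first index with $\tau_J\ge\Lambda$. For large $\kappa$, we have $2Jr\le n$. Let $u_j$ be the unit vector in the direction of $p(\tau_{j-1})-p(\tau_j)$.

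Take $Q_i(x)=\frac12(x-b_i)^\top H(x-b_i)$. For each $j\le J$, give $r$ agents the value $b_i=-(m/r)u_j$, and another $r$ agents its negative. The remaining agents have $b_i=0$. Then $x^*=0$ and $x_S=-\sum_{i\notin S}b_i/|S|$. So the costs are $(r,1)$-redundant, and each $u_j$ equals $x_S$ for some set of size $m$.

Measure time in units of $1/m$, so that $\dot X=-H(X-x_\sigma)$. With period $\tau_J$, choose $x_\sigma=u_j$ during $[\tau_J-\tau_j,\tau_J-\tau_{j-1})$. By variation of constants, the periodic solution satisfies
$$\langle v-p(\tau_J),X(0)\rangle=\sum_{j=1}^J\|p(\tau_{j-1})-p(\tau_j)\|,\qquad\|p(\tau_J)\|\le1/\kappa.\tag{10}$$

For $j\ge2$, the $j$-th summand is at least
$$(\tau_j-\tau_{j-1})\|Hp(\tau_j)\|=\frac{\|\tau_jHp(\tau_j)\|}{\Lambda+1}.$$
As $d\to\infty$, convergence of Riemann sums gives
$$\|\tau Hp(\tau)\|^2\to\frac1\Lambda\int_\tau^{\kappa\tau}te^{-2t}\,dt.$$
The integral is $\frac14-O(\Lambda^{-2})$ for $\Lambda/\kappa\le\tau\le1/\Lambda$. At least $\Lambda(\Lambda-2\ln\Lambda)-1$ of the $\tau_j$ lie in this range. For large $d$, the sum in (10) is therefore at least $\frac12\sqrt\Lambda-O(1)$. By Lemma 2,
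$$\mathsf E_{\rm peak}\ge\|X(0)\|\ge\tfrac12\sqrt{\ln\kappa}-O(1).$$
This completes the proof of Theorem 3. ∎

### D.6 The coefficient in Theorem 1

Take $r=1$, $\mu=1$ and $d=2$. Fix $\varphi\in(0,\pi/2)$, and put
$$v_\pm=(\sin\varphi,\pm\cos\varphi),\qquad g_\mp=\pm(m-1)e_2+\cos\varphi\,v_\pm.$$
Two agents have costs $\frac12\langle v_\pm,x\rangle^2+\langle g_\pm,x\rangle$. The other $m-1$ agents have cost $\frac12x_2^2-\langle g_++g_-,x\rangle/(m-1)$.

Then $x^*=0$. Dropping one of the first two agents gives the minimizer $\pm e_2$. Dropping any other agent gives a minimizer of norm $\cot\varphi/(m-1)$. For large $m$, the costs are thus $(1,1)$-redundant. The best strong convexity parameter satisfies $m\gamma\to\sin^2\varphi$, so $\kappa/m\to K:=1/\sin^2\varphi$.

Dropping one of the first two agents uniformly at random gives $x_w=\cot\varphi\,e_1$, which has norm $\sqrt{K-1}$. Since $K$ can be arbitrarily large, Theorem 1 fails if $\kappa/(n-r)$ is replaced by $c\kappa/(n-r)$ for any $c<1$. ∎
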